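# Suffix Trees of Positive-Entropy Ergodic Sources Via Block Sorting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We describe the suffix tree of one long sample near its leaves, for every finite-alphabet stationary ergodic source of positive entropy. No mixing is assumed. Follow a typical suffix until at most $N$ occurrences remain, with $N$ fixed. Almost surely, in the limit, these occurrences continue on both sides as conditionally independent draws from the source. It follows that the gaps between the longest matches, measured in randomly interpolated self-information, have the same exponential limit law for all such sources. Under an additional nonlattice condition, which does not imply mixing, we prove strong laws with explicit constants for the numbers of suffix tree nodes, maximal repeats, and minimal absent words. Under that condition the entropy is also the limit of a ratio of two counts.**

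***Index Terms*—Block sorting, entropy estimation, ergodic source, match length, maximal repeat, renewal theory, suffix tree.**

## I. Introduction

Match-length entropy estimators and suffix-based text indexes are governed by the words that occur only a few times in a sample of length $n$. For a general ergodic source of entropy $h>0$, a typical longest match has length $(1+o(1))h^{-1}\log n$ [13], [16]. Even the average match length can violate this law [16], which is why a Doeblin condition is imposed in [12]. The error $o(\log n)$ hides the entire fringe of the suffix tree, whose features have bounded depth.

Finer results have required specific models. Blumer, Ehrenfeucht, and Haussler [2] found mean sizes of suffix trees and word graphs for uniform memoryless sources. Jacquet and Szpankowski compared suffix trees with tries built from independent strings, first for memoryless sources [7] and then, for the mean size, for Markov sources with positive transitions [8]. For independent tries much more is known, including results for dynamical sources [4] and renewal and fringe theorems for memoryless sources [9], [10].

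These comparisons rest on estimates for the occurrence count of each word. Such estimates are unavailable in general: Downarowicz and Lacroix [5] constructed positive-entropy sources in which most words of certain lengths occur in enormous clusters.

We show that the comparison with independent tries nevertheless holds locally for every ergodic source with $h>0$. Our starting point is the work of Cai, Kulkarni, and Verdú [3]. Building on [6], they proved that an entropy estimator based on the Burrows–Wheeler transform (BWT) converges almost surely for all finite-alphabet ergodic sources. Their lower bound turns a failure of the estimator into a code that violates the sample converse [1].

We use that principle to prove independence at typical positions. Its closest predecessor is [5, Lemma 3], which shows that the continuation of a typical word of given length is nearly independent of finitely many return times. The main further difficulty is that the branching points of a suffix tree are selected by the data, and might concentrate on atypical positions. We rule this out by sorting the sample in both directions. The results are as follows.

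- For every ergodic source with $h>0$, the fringe is asymptotically a mixture of independent tries, jointly with the left extensions (Theorem 1).
- For the same sources, the spacings of the longest matches have a distribution-free limit (Theorem 2).
- For nonlattice sources, bounded local statistics of branching repeats obey a strong law with an explicit limit (Theorem 3).

We claim no rates of convergence.

Throughout, $X=(X_t)_{t\in\mathbb Z}$ is stationary and ergodic on a finite alphabet $A$, with entropy $h>0$. Logarithms are natural, and $X[i,j)=X_i\cdots X_{j-1}$. A word $u$ has probability $\mu(u)$, and $\mu(y|u)=\mu(uy)/\mu(u)$. The laws of the *past* $X(-\infty,0)$ and the *future* $X[0,\infty)$ are $\mu_-$ and $\mu_+$. We write $\mu(\cdot|\beta)$ for the law of the future given the past $\beta$, and $\mu^*(\cdot|\alpha)$ for the law of the past given the future $\alpha$. Words stand for their cylinders. By the ergodic theorem, almost surely,

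$$-\tfrac1k\log\mu\big(X[0,k)\,|\,X(-\infty,0)\big)\to h,\qquad -\tfrac1k\log\mu\big(X[-k,0)\,|\,X(-\infty,-k)\big)\to h, \tag{1}$$

and the mirror statements hold for $\mu^*$. In particular, almost all these conditional laws are nonatomic.

Section II defines the objects studied, Section III proves the theorems, and Section IV applies them. Two auxiliary proofs are in the appendices.

## II. Sorted Tables and Cut Words

### A. The Two Tables

Let $\bar X$ be the periodic extension of $X_1,\dots,X_n$. Let $C(u)$ be the number of occurrences of $u$ in $\bar X$ that start in $[1,n]$.

The *backward table* sorts the positions $t$ modulo $n$ by their contexts $\bar X_{t-1}\bar X_{t-2}\cdots$. The symbols $\bar X_t$, read in this order, form the BWT of the reversed sample, as used in [3]. The *forward table* sorts positions $i$ by $\bar X_i\bar X_{i+1}\cdots$. Its rows are the leaves of the cyclic suffix tree. Lemma 1 below provides a word of count one, so almost surely all rows are distinct for large $n$. We consider only such $n$.

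Set

$$k_n=\lfloor\tfrac12\log_{|A|}n\rfloor,\qquad D=4\lceil\log^2n\rceil,\qquad K=D^2.$$

The *$M$-neighbors* of a position are the $M$ rows on either side of it, taken cyclically. Given $M$ and $r$, the *view* $S_t$ in the backward table consists of

- the word $\bar X[t-D-1,t)$;
- the words $\bar X[s-D,s+r)$, listed in table order, for the $M$-neighbors $s$ of $t$ and for those of $t-1$.

Views in the forward table are the mirror images of these.

### B. Cut Words

Fix $1\le N<n$. The *cut word* $v(i)$ is the shortest prefix of $\bar X[i,\infty)$ with count at most $N$. Put $J(i)=i+|v(i)|$.

For a fixed sample, choose $i_1$ uniformly in $[1,n]$, and let $v=v(i_1)$ and $c=C(v)$. List the other starting points of $v$ in uniformly random order as $i_2,\dots,i_c$. The right and left continuations are

$$Y_l=\bar X[i_l+|v|,\infty),\qquad Z_l=\bar X(-\infty,i_l).$$

Pad $v$ on the right with a fixed letter to obtain a future $\alpha$, and on the left to obtain a past $\beta$. Let $P_{n,N}$ be the law of $(c,\alpha,\beta,(Y_l,Z_l)_{l\le c})$. It is a measure on a compact space that does not depend on $n$.

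Every occurrence of $v$ has $v$ as its cut word. Hence the pairs $(Y_l,Z_l)$ are exchangeable given $(c,\alpha,\beta)$, under $P_{n,N}$ and under its weak limit points.

### C. Nonlattice Sources

For a past $\beta a$ with last letter $a$, let $I(\beta a)=-\log\mu(a|\beta)$. The map

$$T(\beta a,s)=(\beta,\,s+I(\beta a)),\qquad s\in\mathbb R,$$

preserves $\mu_-\times ds$. We call the source *nonlattice* if every bounded measurable $f$ with $f\circ T=f$ a.e. is a.e. constant.

Call $\tau$ an *exchange value* if, for every $\epsilon>0$, there are words $\gamma,\gamma'$ and a set $B$ with $\mu_-(B)>0$ such that, for all $\beta\in B$ and all words $u$,

$$\mu(\gamma|\beta)>0,\qquad e^{\tau-\epsilon}\mu(\gamma u|\beta)\le\mu(\gamma' u|\beta)\le e^{\tau+\epsilon}\mu(\gamma u|\beta). \tag{2}$$

*Proposition 1:* If the exchange values generate a dense subgroup of $\mathbb R$, the source is nonlattice.

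The proof is in Appendix B. Here are three ways to find exchange values.

1) Suppose $\mu(\cdot|\beta)=\mu(\cdot|w)$ for almost all pasts ending in a word $w$. If $w\gamma'$ has positive probability and ends in $w$, then $\log\mu(\gamma'|w)$ is an exchange value, with $\gamma$ empty. For irreducible Markov chains of any order, this gives the classical condition on cycle probabilities. It also applies to renewal sources that mix arbitrarily slowly.

2) Suppose $\mu(a|\beta)$ is strictly positive and its logarithm has summable variations. Then each $\log\mu(\gamma'|\cdots\gamma'\gamma')$ is an exchange value. Take $\gamma$ empty, and let $B$ consist of the pasts ending in many copies of $\gamma'$.

3) Pair any ergodic source with an independent memoryless source of probabilities $1/6,1/3,1/2$. Changing one letter of the second component gives the values $\log2$ and $\log3$. Thus a nonlattice source need not be mixing.

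## III. Asymptotic Analysis

### A. The Fringe for Stationary Ergodic Sources

The proof of the main theorem has two parts. A coding argument shows that the view at a typical position gives no help in predicting the next symbols. A counting argument then shows that $J$ cannot send many positions into a small set, so the same holds at the ends of cut words.

*Theorem 1:* Let $X$ be a finite-alphabet stationary ergodic source with $h>0$. There is a nondecreasing function $\omega$, depending only on the source, with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds almost surely. For every $N$ and every weak limit point $P$ of $P_{n,N}$ as $n\to\infty$:

a) The law of $\alpha$ is $\mu_+$, and for all Borel sets $B$ and all $\theta>0$,

$$P(\beta\in B)\le\omega(\mu_-(B)),\qquad P(c\le\theta N)\le\omega(|A|\theta). \tag{3}$$

b) Given $(c,\alpha,\beta)$, the $2c$ continuations are independent. Each $Y_l$ has law $\mu(\cdot|\beta)$, and each $Z_l$ has law $\mu^*(\cdot|\alpha)$.

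We need three lemmas. Call $t$ *regular* if $3K<t\le n-3K$, if $C(X[t-D/2,t))=1$, and if $X[t-k_n,t)\ne X[s-k_n,s)$ for $0<|s-t|\le2K$. Call $t$ *isolated* if $t$, $t-1$, and all their $M$-neighbors in the backward table are regular, and each of these neighbors $s$ satisfies $|s-t|\ge2K$.

*Lemma 1:* For fixed $M$, almost surely all but $o(n)$ positions are isolated.

This is proved in Appendix A.

*Lemma 2:* Fix $M$, $r$, and deterministic functions $F_n(S,y)\in[0,1]$, where $y\in A^r$. Almost surely,

$$\frac1n\sum_{t=1}^n\Big[F_n\big(S_t,\bar X[t,t+r)\big)-\sum_y\mu\big(y|X(-\infty,t)\big)F_n(S_t,y)\Big]\to0. \tag{4}$$

The mirror statement holds for the forward table and $\mu^*$.

*Proof:* Fix an integer $m$ and numbers $\eta,\theta\in(0,1/2)$. Divide $[1,n]$ into blocks of length $K$, the last possibly shorter. Define a law $Q$ on $A^n$ with independent blocks. In each block the first $m$ symbols are uniform, and each later symbol has law $\mu(\cdot|\text{previous }m\text{ symbols})$, taken to be uniform when undefined. Let $g_t(y)$ be the probability that this order-$m$ rule continues the $m$ symbols before $t$ by $y$.

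The ergodic and Shannon–McMillan–Breiman theorems give

$$\frac1n\log\frac{\mu(X_1^n)}{Q(X_1^n)}\to\delta_m:=H\big(X_0|X[-m,0)\big)-h\quad\text{a.s.}, \tag{5}$$

and $\delta_m\to0$ as $m\to\infty$.

Choose a set $\mathcal H$ of *hidden* blocks by including each independently with probability $\eta$. Let $V$ be the set of $s$ for which $[s-D,s+r)$ is covered by blocks that are not hidden. Call $t$ *inner* if $[t-D-1,t+r)$ lies in one block. All but $o(n)$ positions are inner.

For an inner $t$ in a hidden block, define $\hat S_t$ like $S_t$, but find the neighbors by sorting only $V\cup\{t\}$, respectively $V\cup\{t-1\}$. Use contexts truncated to length $D$, and break ties by position. If $|V|<2M$, give $\hat S_t$ a fixed value. Put

$$\hat\xi_t=F_n\big(\hat S_t,X[t,t+r)\big)-\sum_yg_t(y)F_n(\hat S_t,y).$$

Let $\xi_t$ be the same expression with $S_t$ in place of $\hat S_t$.

For a residue $j$ modulo $r$, let $\Lambda_{\mathcal H,j}$ be the product of $1+\theta\hat\xi_t$ over the hidden inner positions $t\equiv j$. Regard it as a function on $A^n$. Under $Q$, reveal the blocks that are not hidden, and then the hidden ones from left to right. Both $\hat S_t$ and the earlier factors are known before the symbols in $[t,t+r)$ are revealed, and these symbols have conditional law $g_t$. Hence $E_Q\Lambda_{\mathcal H,j}=1$.

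Let $\Lambda$ be the average over $\mathcal H$ and $j$. Then $\Lambda Q$ is a probability law on $A^n$, so $\Lambda Q/\mu$ exceeds $n^2$ with $\mu$-probability at most $n^{-2}$. Borel–Cantelli and (5) give

$$\limsup_n\tfrac1n\log\Lambda(X_1^n)\le\delta_m\quad\text{a.s.} \tag{6}$$

On the other hand, Jensen's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give

$$\log\Lambda\ge\frac\eta r\sum_{t\text{ inner}}\Big(\theta\,E_{\mathcal H}[\hat\xi_t\mid t\text{ hidden}]-\theta^2\Big). \tag{7}$$

Suppose $t$ is isolated. Each of its $4M$ neighbor windows meets at most two blocks, neither containing $t$. Given that $t$ is hidden, all these neighbors therefore lie in $V$ with probability at least $1-8M\eta$. In that event $\hat S_t=S_t$, because truncation changes no comparison involving a regular position. Thus $E_{\mathcal H}[\hat\xi_t\mid t\text{ hidden}]\ge\xi_t-16M\eta$. By (6), (7), and Lemma 1,

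$$\limsup_n\frac1n\sum_t\xi_t\le16M\eta+\theta+\frac{r\delta_m}{\eta\theta}.$$

The mean divergence on $A^r$ of $\mu(\cdot|X(-\infty,t))$ from $g_t$ is $r\delta_m$. By Pinsker's inequality and the ergodic theorem, replacing $g_t$ by this conditional law changes the upper limit by at most $\sqrt{2r\delta_m}$. Let $m\to\infty$, and then $\eta,\theta\to0$ along a sequence. This bounds the upper limit in (4) by zero. Using $1-F_n$ gives the lower limit.

This proof and that of Lemma 1 are unchanged when left and right are interchanged. □

*Lemma 3:* There is a nondecreasing right-continuous function $\omega$ with $\omega(0)=0$, depending only on the source, such that the following holds almost surely. For every $N$ and all sets $E_n$ of positions modulo $n$, which may depend on the sample,

$$\limsup_n\tfrac1n|J^{-1}(E_n)|\le\omega\big(\limsup_n\tfrac1n|E_n|\big). \tag{8}$$

Moreover, $\limsup_nP_{n,N}(c\le\theta N)\le\omega(|A|\theta)$.

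*Proof:* Fix $R$. Label row $i$ of the forward table by $\bar X[i-R,i)$. Let $t_R$ be the number of *tied* rows, meaning rows with the same label as the next row. Apply the mirror form of Lemma 2 to the indicator that $y$ is the label of the next row. It gives

$$\limsup_n t_R/n\le\epsilon_R:=\int\max_{z\in A^R}\mu^*(z|\alpha)\,d\mu_+(\alpha).$$

Nonatomicity implies $\epsilon_R\to0$. The rest of the proof is deterministic.

*Extension to the left usually reduces counts.* Call $i$ *good* if

$$C(\bar X[i-R,j))\le\tfrac34\,C(\bar X[i,j))$$

for every $j\ge i$ with $C(\bar X[i,j))\ge2$.

If $i$ is not good, its row lies in an interval of $b\ge2$ rows, consisting of all rows with some prefix, of which $a>3b/4$ share a label. This interval contains at least $2a-b-1\ge(b-1)/2\ge b/4$ tied rows. Prefix intervals are nested or disjoint. Summing over the maximal intervals that arise shows that at most $4t_R$ positions are not good.

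*Extension to the right seldom reduces counts sharply.* Call $j$ *$\theta$-rare* if $\bar X(-\infty,j)$ ends in a word $ua$, with $a$ a letter, such that $C(ua)\le\theta C(u)$.

For each $a$, take the words $u$ that satisfy this inequality while none of their proper suffixes does. They form a suffix-free set, so their counts sum to at most $n$. Every $\theta$-rare position is the end of $ua$ for one of these words. Hence at most $|A|\theta n$ positions are $\theta$-rare.

*Combining the two bounds.* Let $G_j$ be the number of good $i\in\mathbb Z$ with $J(i)=j$. If $G_j>Rs$, choose such positions $i_0<\dots<i_s$ at mutual distances at least $R$. Put $b_l=C(\bar X[i_l,j-1))$. Minimality of the cut word gives $b_l>N$, and goodness gives $b_{l-1}\le\frac34b_l$. Therefore $b_s\ge(4/3)^sN$, whereas $C(\bar X[i_s,j))\le N$. So $j$ is $(3/4)^s$-rare.

Since $G_j\le R\sum_{s\ge0}\mathbf 1\{G_j>Rs\}$, every set $E$ of residues satisfies

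$$|J^{-1}(E)|\le4t_R+R\sum_{s\ge0}\min\{|E|,\,|A|n(3/4)^s\}\le4t_R+8R\sqrt{|A|\,n\,|E|}.$$

This proves (8) with $\omega(\delta)=\inf_R\big(4\epsilon_R+8R\sqrt{|A|\delta}\big)$. Finally, $C(v(i))\le\theta N$ implies that $J(i)$ is $\theta$-rare, which gives the last assertion. □

*Proof of Theorem 1:* At most $N\sqrt n$ positions have $|v(i)|\le k_n$. Together with Lemma 1, this shows that for all but $o(n)$ positions,

$$k_n<|v(i)|\le D/2,\qquad J(i)\le n. \tag{9}$$

The ergodic theorem now gives the law of $\alpha$. With Lemma 3, it also gives (3) when $B$ depends on finitely many symbols. The bound extends to open sets by monotonicity, and to Borel sets by outer regularity and right continuity of $\omega$. This proves a).

For b), fix $r$. Let $\Phi$ be a $\{0,1\}$-valued function of $c$, the first and last $r$ symbols of $v$, the first $r$ symbols of $Y_2,\dots,Y_c$, and a word $y\in A^r$. Write $\Phi_i(y)$ for its value when $i_1=i$, averaged over the order of the other occurrences. There are only countably many such tests, so one null set will serve for all of them.

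Let $\mathcal I_j$ be the set of $i$ with $J(i)=j$ and $r\le|v(i)|\le D$. With $M=N$, the view $S_j$ determines $|\mathcal I_j|$ and $\sum_{i\in\mathcal I_j}\Phi_i(y)$. To see this, note that $J(j-l)=j$ exactly when

$$C(\bar X[j-l,j))\le N<C(\bar X[j-l,j-1)).$$

Rows sharing a context are consecutive. The first inequality therefore holds exactly when fewer than $N$ neighbors of $j$ share its length-$l$ context, and then these neighbors are all the other occurrences. The neighbors of $j-1$ decide the second inequality in the same way.

We may thus apply Lemma 2, for each integer $W$, to

$$F_n(S_j,y)=W^{-1}\mathbf 1\{|\mathcal I_j|\le W\}\sum_{i\in\mathcal I_j}\Phi_i(y).$$

At most $n/W$ positions have $|\mathcal I_j|>W$. By Lemma 3 they account for an asymptotic fraction at most $\omega(1/W)$ of the starting points. Letting $W\to\infty$, and reducing $J(i)$ to $[1,n]$, we obtain

$$\frac1n\sum_i\Big[\Phi_i\big(\bar X[J(i),J(i)+r)\big)-\sum_y\mu\big(y|X(-\infty,J(i))\big)\Phi_i(y)\Big]\to0. \tag{10}$$

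To pass to the limit $P$, put

$$\Delta_m(j)=\sup_{m\le l\le\infty}\ \sum_{y\in A^r}\big|\mu(y|X[j-l,j))-\mu(y|X[j-m,j))\big|.$$

Martingale convergence gives $\Delta_m(0)\to0$ a.s. The ergodic theorem and Lemma 3, applied to the sets $\{j:\Delta_m(j)>\epsilon\}$, give

$$\lim_m\limsup_n\frac1n\sum_i\Delta_m(J(i))=0. \tag{11}$$

In (10) we may therefore condition on only the last $m$ symbols of $\beta$, at a cost that vanishes as $m\to\infty$. The resulting integrand is continuous and passes to the weak limit. By a), the law of $\beta$ under $P$ is absolutely continuous, so martingale convergence lets us send $m\to\infty$ under $P$.

As $r$ and $\Phi$ are arbitrary, $Y_1$ has conditional law $\mu(\cdot|\beta)$ given $(c,\alpha,\beta,Y_2,\dots,Y_c)$. Exchangeability gives the same statement for each $Y_l$, and hence conditional independence of the right continuations.

Now use the forward table with $M=N$. By (9), for all but $o(n)$ positions its view at $i$ determines $v$, $c$, the first $r$ symbols of every $Y_l$, and the last $r$ symbols of $Z_2,\dots,Z_c$, up to the order of the other occurrences. Apply the mirror form of Lemma 2 and the same finite-memory approximation. No change of position is needed, since $i$ itself is uniform. It follows that, under $P$, $Z_1$ has law $\mu^*(\cdot|\alpha)$ given all the other variables. Exchangeability of the pairs completes the proof. □

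### B. Longest Matches for Stationary Ergodic Sources

Choose $i$ uniformly. For each other position $s$, let $\ell_s$ be the length of the longest common prefix of $\bar X[i,\infty)$ and $\bar X[s,\infty)$. Order these lengths as $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$.

Self-information grows in jumps, so we interpolate it. Draw $U_s$ independently and uniformly from

$$\big[\,\mu(\bar X[i,i+\ell_s+1)),\ \mu(\bar X[i,i+\ell_s))\,\big],$$

and order the results as $U_{(1)}\le U_{(2)}\le\cdots$. Ratios below may be defined arbitrarily when $U_{(1)}=0$, an event of vanishing probability.

*Theorem 2:* Let $X$ be a finite-alphabet stationary ergodic source with $h>0$. For almost every realization:

a) For every $d$, the variables

$$l\log\frac{U_{(l+1)}}{U_{(l)}},\qquad l=1,\dots,d,$$

converge jointly in law to independent exponential variables of mean one.

b) For every $\epsilon>0$,

$$\lim_{N\to\infty}\limsup_{n\to\infty}\frac1n\#\Big\{i:\Big|\frac{\ell_{(1)}-\ell_{(N)}}{\log N}-\frac1h\Big|>\epsilon\Big\}=0.$$

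*Proof:* Fix $N$ and a subsequence along which $P_{n,N}\to P$. By (9) and (11), the convergence holds jointly with that of the numbers $\mu(y|v)$ to $\mu(y|\beta)$. Under $P$ the $Y_l$ are a.s. distinct, so their agreement lengths with $Y_1$ are a.s. locally constant.

Let $\pi_k$ be the $\mu(\cdot|\beta)$-probability of the first $k$ symbols of $Y_1$. Then $\pi_0=1$ and $\pi_k\downarrow0$. Given $(c,\beta,Y_1)$, each other $Y_l$ independently agrees with $Y_1$ for exactly $k$ symbols with probability $\pi_k-\pi_{k+1}$. Drawing uniformly from $[\pi_{k+1},\pi_k]$ therefore produces a uniform variable on $[0,1]$. So, in the limit and given $c$, the variables $U_{i_l}/\mu(v)$, $2\le l\le c$, are independent and uniform. Every remaining $U_s$ is at least $\mu(v)$.

For order statistics of independent uniform variables, the quantities $l\log(U_{(l+1)}/U_{(l)})$ are independent exponentials of mean one [15]. Hence a) holds in the limit on $\{c\ge d+2\}$. The complement has probability at most $\omega(|A|(d+1)/N)$. Since $N$ is arbitrary, a) follows.

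For b), observe that $|v|=\ell_{(N)}+1$. Thus $\ell_{(1)}-\ell_{(N)}>k$ exactly when another $Y_l$ shares the first $k$ symbols of $Y_1$. Under $P$ this has conditional probability $1-(1-\pi_k)^{c-1}$.

By (1) and (3), $-k^{-1}\log\pi_k\to h$ in probability, uniformly in $N$ and $P$. By (3), $\log c/\log N\to1$ in probability, uniformly in $P$. The conditional probability therefore tends to one for $k\sim(1-\epsilon)h^{-1}\log N$, and to zero for $k\sim(1+\epsilon)h^{-1}\log N$. □

### C. Strong Laws for Nonlattice Sources

Theorem 1 leaves the law of $(c,\alpha,\beta)$ unspecified. We now show that a nonlattice source forgets this law as $N$ grows. The tool is a renewal theorem in mean, obtained from the standard duality between invariant functions and coboundaries.

On $L^1(\mu_-\times ds)$ define

$$\mathcal LF(\beta,s)=\sum_a\mu(a|\beta)F\big(\beta a,s-I(\beta a)\big).$$

Then $\int f\,\mathcal LF=\int(f\circ T)F$ for bounded $f$. Put

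$$\mathcal RF(\beta,s)=\sum_{k\ge0}\mathcal L^kF(\beta,s)=\sum_y\mu(y|\beta)\,F\big(\beta y,\,s+\log\mu(y|\beta)\big),$$

where $y$ ranges over all finite words of positive conditional probability.

*Lemma 4:* Suppose the source is nonlattice. For every $F\in L^1(\mu_-\times ds)$,

$$\int_s^{s+1}\Big|\mathcal RF(\beta,u)-\frac1h\int F\Big|\,du\to0$$

in $\mu_-$-probability as $s\to\infty$.

*Proof:* Let $\sigma$ delete the last symbol of a past, and write $T^k(\beta,u)=(\sigma^k\beta,u+I_k(\beta))$. By (1), $I_k\uparrow\infty$ a.e. Hence

$$w(\beta)=\big(\#\{k\ge0:I_k(\beta)\le1\}\big)^{-2}$$

is positive a.e. Put $w_s(\beta,u)=w(\beta)\mathbf 1\{s\le u\le s+1\}$ and $\|G\|_s=\int|G|w_s$.

The indices $k$ with $u+I_k(\beta)\in[s,s+1]$ form a finite interval. At its $l$th index from the end, $w(\sigma^k\beta)\le l^{-2}$. Thus $\sum_kw_s\circ T^k\le2$, and duality gives

$$\big\|\mathcal R|F|\big\|_s\le2\|F\|_1. \tag{12}$$

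In particular, the series $\mathcal RF$ converges absolutely a.e. By (12), it suffices to prove $\|\mathcal RF-h^{-1}\int F\|_s\to0$ on a set with dense linear span.

If $F=G-\mathcal LG$ with $G\in L^1$, then $\int F=0$ and $\mathcal RF=G$, and $\|G\|_s\to0$. Next take

$$F_0=\mathbf 1_{\{s>0\}}-\mathcal L\mathbf 1_{\{s>0\}}=\sum_a\mu(a|\beta)\mathbf 1\{0<s\le I(\beta a)\}.$$

Its integral is $h$, and telescoping with (1) gives $\mathcal RF_0=\mathbf 1_{\{s>0\}}$. The claim holds in both cases.

A bounded function that annihilates every $G-\mathcal LG$ is $T$-invariant, hence constant. If it also annihilates $F_0$, it is zero. The Hahn–Banach theorem gives the required density. □

Fix $r$. For each $d\ge2$, let $\Phi_d:(A^r\times A^r)^d\to[0,1]$ be a symmetric function of $d$ pairs of left and right extensions. Assume that $\Phi_d=0$ whenever all $d$ right extensions coincide. If $C(u)=d$, let $\Phi(u)$ be the value of $\Phi_d$ on the length-$r$ extensions of the occurrences of $u$. Let $\bar\Phi_d(\alpha,\beta)$ be the mean of $\Phi_d$ when all extensions are drawn independently, the left ones from $\mu^*(\cdot|\alpha)$ and the right ones from $\mu(\cdot|\beta)$.

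*Theorem 3:* Let $X$ be a finite-alphabet stationary ergodic nonlattice source with $h>0$, and let $\Phi$ be as above. Almost surely,

$$\frac1n\sum_{u:\,C(u)\ge2}\Phi(u)\ \to\ \frac1h\sum_{d\ge2}\frac1{d(d-1)}\iint\bar\Phi_d(\alpha,\beta)\,d\mu_+(\alpha)\,d\mu_-(\beta). \tag{13}$$

*Proof:* First fix $d$. Given pairs $(Y_l,Z_l)_{l\le c}$, consider each $k\ge0$ for which exactly $d$ of the $Y_l$ begin with the first $k$ symbols of $Y_1$. For these $d$ pairs, evaluate $\Phi_d$ on the last $r$ symbols of $Z_l$ and symbols $k+1,\dots,k+r$ of $Y_l$. Let $\Gamma$ be $1/d$ times the sum over $k$.

Only the last $r$ such values of $k$ can contribute, so $0\le\Gamma\le r/d$. Also, $\Gamma$ is locally constant wherever the $Y_l$ are distinct. For $N\ge d$, counting each word once from each of its occurrences gives the identity

$$a_n:=\frac1n\sum_{C(u)=d}\Phi(u)=E_{P_{n,N}}\Gamma.$$

Let $\Psi_c(\alpha,\beta)$ be the mean of $\Gamma$ for $c$ independent pairs as in Theorem 1b). If $a$ is a limit point of $a_n$, then for every $N\ge d$ there is a limit point $P_N$ of $P_{n,N}$ with

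$$a=E_{P_N}\Psi_c(\alpha,\beta). \tag{14}$$

We next show that $\Psi_c$ varies slowly with $c$. Rank $Y_2,\dots,Y_{c+1}$ by their agreement with $Y_1$, breaking ties at random. The value of $\Gamma$ depends only on the first pair and the $d$ highest-ranked other pairs. The last pair is among these with probability $d/c$. Hence

$$|\Psi_{c+1}-\Psi_c|\le r/c\qquad(c>d). \tag{15}$$

Now let $c-1$ be Poisson with mean $e^s$. The number of other right continuations beginning with $y$ is then Poisson with mean $e^s\mu(y|\beta)$. Summing over the possible prefixes $y$ of $Y_1$, the mean of $\Gamma$ becomes $\mathcal RF_\alpha(\beta,s)$, where

$$F_\alpha(\beta,s)=\frac{e^{(d-1)s-e^s}}{d!}\,\bar\Phi_d(\alpha,\beta),\qquad \int F_\alpha=\frac1{d(d-1)}\int\bar\Phi_d(\alpha,\beta)\,d\mu_-(\beta).$$

Conditioning on the left extensions $z\in(A^r)^d$ writes $F_\alpha$ as a convex combination of finitely many functions $F^z$ that do not depend on $\alpha$. Put $\mathcal E=\max_z|\mathcal RF^z-h^{-1}\int F^z|$.

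Fix $\delta,\theta\in(0,1)$. By (15) and concentration of the Poisson law, $|\Psi_c-\mathcal RF_\alpha(\beta,s)|\le r\delta+o(1)$ as $c\to\infty$, uniformly in $\alpha$, $\beta$, and $s\in[\log c,\log c+\delta]$. Averaging over this interval gives, for $\theta N\le c\le N$,

$$\Big|\Psi_c(\alpha,\beta)-\frac1h\int F_\alpha\Big|\le r\delta+o(1)+\frac1\delta\int_{\log(\theta N)}^{\log N+1}\mathcal E(\beta,s)\,ds.$$

As $N\to\infty$, the last term tends to zero in $\mu_-$-probability by Lemma 4. Since $\omega$ in (3) does not depend on $N$, it also tends to zero in $P_N$-probability. The left side is bounded, $P_N(c<\theta N)\le\omega(|A|\theta)$, and $\alpha$ has law $\mu_+$. Letting $N\to\infty$ in (14), and then $\delta,\theta\to0$, identifies $a$ as the $d$th term of (13).

It remains to control large $d$. Call a word *right-special* if it is followed in $\bar X$ by at least two different letters. A word with count above $N$ and $\Phi(u)\ne0$ is obtained by deleting fewer than $r$ final letters from a right-special word of the same count. These right-special words are the branching vertices of the tree whose leaves are the cut words. There are $nE_{P_{n,N}}[1/c]$ cut words. Hence the upper limit of the contribution of counts above $N$ is at most

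$$r\big(N^{-1/2}+\omega(|A|N^{-1/2})\big),$$

which tends to zero. □

Some condition on the source is needed for such limits: for uniform memoryless sources, the normalized mean sizes oscillate with $n$ [2]. Theorems 1 and 2 cover those sources as well.

## IV. Connections to Text Indexing and Entropy Estimation

The right-special words are the internal nodes of the compact suffix tree. A *maximal repeat* is a right-special word that is also preceded by two different letters. A *minimal absent word* is a word $bua$, with $a,b\in A$, that does not occur although $bu$ and $ua$ do. All occurrences are cyclic.

Let $\alpha\sim\mu_+$ and $\beta\sim\mu_-$ be independent. Put $p_a=\mu(a|\beta)$, $q_b=\mu^*(b|\alpha)$, and $\psi(z)=-z\log z$.

*Corollary 1:* Under the hypotheses of Theorem 3, the following counts, divided by $n$, converge almost surely.

| Objects counted | Limit |
|---|---|
| Internal nodes with exactly $d\ge2$ leaves | $\dfrac{1-E\sum_ap_a^d}{h\,d(d-1)}$ |
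| All internal nodes | $\dfrac1hE\sum_a\psi(1-p_a)$ |
| Maximal repeats | $\dfrac1hE\Big[\sum_a\psi(1-p_a)+\sum_b\psi(1-q_b)-\sum_{a,b}\psi(1-p_aq_b)\Big]$ |
| Minimal absent words | $\dfrac1hE\sum_{a,b}\big[\psi(p_a)+\psi(q_b)-\psi(p_aq_b)-\psi(p_a+q_b-p_aq_b)\big]$ |

*Proof:* Take $r=1$. With $d$ independent pairs of extensions, a word is right-special with probability $1-\sum_ap_a^d$. It is a maximal repeat with probability $(1-\sum_ap_a^d)(1-\sum_bq_b^d)$. For fixed $a,b$, inclusion–exclusion shows that $bua$ is minimal absent with probability

$$(1-p_aq_b)^d-(1-p_a)^d-(1-q_b)^d+(1-p_a)^d(1-q_b)^d,$$

and this event forces $u$ to be right-special. Substitute in (13) and use $\sum_{d\ge2}z^d/(d(d-1))=z-\psi(1-z)$. □

For a binary alphabet the second limit equals one, in agreement with the fact that a binary tree with $n$ leaves has $n-1$ branching nodes.

Finally, we obtain a block-sorting entropy estimator that uses no segment length, no probability estimate, and no logarithm. Let $\rho_n$ be the number of runs of equal symbols in the BWT of the reversed sample. Let $\nu_n$ be the number of words that occur exactly twice and are followed by two different letters.

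*Corollary 2:* Under the hypotheses of Theorem 3,

$$\frac{\rho_n}{2\nu_n}\to h\quad\text{a.s.}$$

*Proof:* Let $t^+$ be the row after $t$ in the backward table. By Lemma 2, the fraction of $t$ with $X_t=X_{t^+}$ is

$$\frac1n\sum_t\mu\big(X_{t^+}|X(-\infty,t)\big)+o(1).$$

For fixed $m$, all but $O(1)$ adjacent rows share their last $m$ symbols. Their predictive laws then differ by at most $\Delta_m(t)+\Delta_m(t^+)$. Letting $m\to\infty$, we may replace the past of $t$ by the past of $t^+$. Since $t\mapsto t^+$ is a permutation, the ergodic theorem gives

$$\rho_n/n\to1-E\sum_ap_a^2.$$

This limit is positive because $h>0$. By Corollary 1 with $d=2$, $\nu_n/n$ tends to the same quantity divided by $2h$. □

## Appendix A

We prove Lemma 1. The first step is a weak two-sided form of the recurrence bound in [13]: almost surely there is a finite $k_0$ such that

$$X[-k,0)\ne X[s-k,s)\qquad\text{for all }k\ge k_0,\ \ 0<|s|\le e^{hk/3}. \tag{16}$$

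For $s<0$, equality determines $X[-k,0)$ recursively from $X(-\infty,-k)$. The probability that equality holds and this word has conditional probability at most $e^{-2hk/3}$ is therefore at most $e^{-2hk/3}$. For $s>0$, argue likewise given $X[0,\infty)$. A union bound, Borel–Cantelli, and (1) with its mirror image prove (16).

By the ergodic theorem, for all but $o(n)$ positions $t\le n$, the threshold $k_0$ of the sequence shifted to $t$ is at most $k_n$. Since $e^{hk_n/3}>2K$ for large $n$, the third condition of regularity holds at these positions.

If $X[t-D/2,t)$ has a second cyclic occurrence, one of the two halves of that occurrence does not wrap around. It is a second occurrence in $X_1^n$ of the corresponding half. As $e^{hD/12}>n$ for large $n$, this contradicts (16) with $k=D/4$ at $t$ or at $t-D/4$. So all but $o(n)$ positions are regular.

Each position is an $M$-neighbor of only $2M$ rows, so only $o(n)$ rows have an irregular neighbor. The contexts of length $k_n$ divide the table into at most $\sqrt n$ intervals. Hence all but $O(M\sqrt n)$ rows share this context with all their neighbors. If such a row and its neighbors are regular, the neighbors lie at distance more than $2K$ from it. Applying this to $t$ and $t-1$ proves the lemma. □

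## Appendix B

We prove Proposition 1 by the method of essential values of cocycles [14].

Let $f$ be bounded and $T$-invariant. Convolution in $s$ with a smooth kernel preserves invariance, and $f$ is constant if all such convolutions are. We may therefore assume that $f$ is $\kappa$-Lipschitz in $s$. Then, for almost every $\beta$, all $s$, and all words $u$ with $\mu(u|\beta)>0$,

$$f(\beta u,s)=f\big(\beta,\,s-\log\mu(u|\beta)\big). \tag{17}$$

Fix $s$, an exchange value $\tau$, and $\epsilon>0$, with $\gamma,\gamma',B$ as in (2). Let $B_k$ be the set of pasts $x=\beta\gamma u$ with $\beta\in B$ and $|u|=k$. For such $x$, put $x'=\beta\gamma'u$. By (2) and (17),

$$|f(x,s)-f(x',s+\tau)|\le\kappa\epsilon\qquad\text{for almost every }x\in B_k.$$

By (2), the image of $\mu_-|_{B_k}$ under $x\mapsto x'$ is at most $e^{\epsilon-\tau}\mu_-$. The pasts $x$ and $x'$ share their last $k$ symbols. Approximating $f(\cdot,s+\tau)$ in $L^1(\mu_-)$ by its conditional expectation given those symbols, we obtain

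$$\int_{B_k}|f(x',s+\tau)-f(x,s+\tau)|\,d\mu_-(x)\to0.$$

Thus $G=\big(|f(\cdot,s)-f(\cdot,s+\tau)|-\kappa\epsilon\big)^+$ satisfies $\int_{B_k}G\,d\mu_-\to0$. Since $B_k=\sigma^{-k}B_0$, ergodicity shows that the Cesàro limit of these integrals is $\mu_-(B_0)\int G\,d\mu_-$. As $\mu_-(B_0)>0$, we conclude that $G=0$ a.e.

Letting $\epsilon\to0$ shows that $\tau$ is a period of the continuous map $s\mapsto f(\cdot,s)\in L^1(\mu_-)$. The periods form a closed subgroup of $\mathbb R$, which by hypothesis is dense. So $f$ does not depend on $s$. It is then $\sigma$-invariant, and hence constant. □
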